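# Natural Complete and Symmetric Classes for Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is symmetric if it has a splitting and both halves of every splitting are as hard to learn as the whole class. Li and Stephan built a BC-complete symmetric class from an enumeration of all learners. We show that such classes occur in ordinary logic. In first-order logic without equality and with infinitely many symbols of each arity, present a formula by its consequences and by the assignments $x:=t$ which preserve it. The resulting class is recursively enumerable and is BC-learned by conjoining the formulas seen so far. We prove that this class, and each half of each of its splittings, is BC-complete for very strong reducibility. We also prove that the provable-equivalence classes of Peano arithmetic, with finitely many sentences added as noise, form a symmetric class which is BC-complete for weak but not for strong reducibility. Both results rest on a characterization of BC-learnability by recursively enumerable preorders.

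**Keywords:** inductive inference, intrinsic complexity, complete classes, symmetric classes.

## 1 Introduction

In the model of Gold [9], a learner reads a listing of a language and conjectures programs for it. An explanatory (EX) learner must settle on one correct program. A behaviourally correct (BC) learner may keep changing its program, provided that almost all its conjectures are correct [1, 17]. Intrinsic complexity [8, 11] compares learning problems by reductions, and one of its main aims is to identify the hardest problems. For EX-learning, concrete answers are known. Jain and Sharma [11] showed that the finite sets form a complete class for weak reducibility. Jain, Kinber and Wiehagen [10] showed that the rational intervals $[0,q]$ with $q\in\mathbb Q\cap[0,1]$ form a complete class for strong reducibility.

For BC-learning, Jain and Stephan [12] proved that every splitting of a strongly complete class has a complete half. Li and Stephan [14] then constructed two symmetric BC-learnable classes, and showed that no EX-learnable class is symmetric. Their first class is complete, but it is built on a disjoint union of the classes learned by all machines. Their second class has an explicit description, but it is incomplete for strong reducibility. This contrast suggests the following question.

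**Question 1.** *Is there a BC-complete class which is recursively enumerable and is defined without reference to learners? Can such a class be symmetric?*

We answer both parts affirmatively. The notions involved are as follows.

- A *language* is a recursively enumerable (r.e.) subset of $\mathbb N$. Finite objects are identified with their codes. We fix an acceptable numbering $W_0,W_1,\ldots$ of the languages and write $K$ for the halting problem. A class is r.e. if it has a uniformly r.e. listing.
- A *sequence over* $L$ is a finite sequence of members of $L\cup\{\#\}$, where $\#$ is a pause. The *content* of a finite or infinite sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$.
- A *learner* $M$ is a recursive function on finite sequences. It *BC-learns* $\mathcal L$ if, on each text for each $L\in\mathcal L$, almost all its outputs are indices of $L$.
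- A *classifier* for $\mathcal L$ is a recursive $\{0,1\}$-valued function $C$ on finite sequences which, for each $L\in\mathcal L$, converges to one value $C(L)$ on all texts for $L$. The subclasses $\{L\in\mathcal L:C(L)=i\}$ are called *classifiable*.
- By the argument of Blum and Blum [4], a BC-learner $M$ for $L$ has a *locking sequence*: a sequence $\sigma$ over $L$ with $W_{M(\sigma\tau)}=L$ for all $\tau$ over $L$. The same holds for classifiers, with the conclusion $C(\sigma\tau)=C(L)$.
- An *enumeration operator* is a map $G(X)=\{y:\exists D\subseteq X\,[(D,y)\in S]\}$, where $S$ is an r.e. set of pairs with $D$ finite.

**Definition 2** [11, 14]. We write $\mathcal L\leqslant_{weak}\mathcal H$ if there are general recursive operators $\Gamma,\Theta$ with the following property. For each text $T$ for some $L\in\mathcal L$, the sequence $\Gamma(T)$ is a text for some $H\in\mathcal H$, and $\Theta$ turns every sequence converging to an index of $H$ into one converging to an index of $L$. If $H$ depends only on $L$, we write $\mathcal L\leqslant_{strong}\mathcal H$. If, moreover, $\Theta$ applies one recursive function $f$ to each term, the reduction is *very strong* and we write $\mathcal L\leqslant_{vs}\mathcal H$.

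For BC-learning one may also read convergence semantically, requiring only that almost all terms be correct indices. Our results hold under both readings.

An *embedding* of $\mathcal L$ into $\mathcal H$ is an enumeration operator $G$ mapping $\mathcal L$ into $\mathcal H$ such that some enumeration operator $G'$ satisfies $G'(G(L))=L$ for all $L\in\mathcal L$. An embedding gives a very strong reduction, with $W_{f(e)}=G'(W_e)$.

**Definition 3** [12, 14]. A BC-learnable class is *BC-complete* for $\leqslant_r$ if every BC-learnable class reduces to it. A *splitting* is a partition of a class into two infinite classifiable subclasses, its *halves*. A class is *symmetric* for $\leqslant_r$ if it has a splitting and is $\equiv_r$-equivalent to both halves of every splitting.

We use first-order logic without equality, with a countably infinite supply of variables and of function and relation symbols of each arity. Formulas may have free variables, and $\varphi\models\psi$ means that $\varphi\to\psi$ is valid. An *assignment* is an expression $x:=t$, where $x$ is a variable and $t$ is a term. The substitution $\varphi[t/x]$ renames bound variables where necessary.

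**Definition 4.** For a formula $\varphi$, let

$$Cn(\varphi)=\{\psi:\varphi\models\psi\},\qquad Inv(\varphi)=\{x:=t\ :\ \varphi\models\varphi[t/x]\}.$$

Put $I_\varphi=Cn(\varphi)\cup Inv(\varphi)$ and $\mathcal I=\{I_\varphi:\varphi\text{ is a formula}\}$.

Thus a learner for $\mathcal I$ is told what follows from an unknown condition and which operations preserve it. These are two of the usual kinds of verification condition for a loop invariant.

Our main result, Theorem 9, states that $\mathcal I$ is BC-complete and symmetric for $\leqslant_{vs}$. Hence every BC-learning problem, after a recoding of the data, is solved by conjoining the observed formulas. Theorems 13 and 14 give simpler symmetric classes, consisting of equivalence classes with finite noise, which are complete for $\leqslant_{weak}$. These two kinds of class play the roles for BC-learning that the rational intervals and the finite sets play for EX-learning.

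We know of no earlier BC-complete class of languages which is r.e. or is defined without reference to learners. Equivalence relations have been used in language learning to restrict the target languages [2] and to relax correctness [6]; those works address different questions.

## 2 A Normal Form for BC-Learning

The late conjectures of a BC-learner describe the same set, but equality of r.e. sets is a $\Pi_2$ relation. Theorem 7 shows that an r.e. relation can take its place: the conjectures can be preordered so that the correct one is a greatest conjecture supported by the data. Lemma 6 prepares the proof.

**Definition 5.** A *frame* for $\mathcal L$ consists of an r.e. preorder $\preceq$ on $\mathbb N$, a recursive sequence of explicitly given finite sets $D_a$, and uniformly r.e. sets $V_a$, subject to two conditions. Here $a\approx b$ means $a\preceq b\preceq a$.

- If $a\approx b$, then $V_a=V_b$.
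- For each $L\in\mathcal L$, the set $\{b:D_b\subseteq L\}$ has a greatest element $a$, and $V_a=L$. We call such an $a$ a *top* for $L$.

For a binary string $v$, let $D_v=\{x<|v|:v(x)=1\}$. The next lemma is a form of the known fact that BC-learners can ignore the order of their data [5, 7]. We include the argument.

**Lemma 6.** *If $\mathcal L$ is BC-learnable, there are uniformly r.e. sets $U_v$, indexed by binary strings, such that each $L\in\mathcal L$ has a lock. A lock for $L$ is a prefix $u$ of the characteristic sequence of $L$ such that $U_v=L$ whenever $v$ extends $u$ and $D_v\subseteq L$.*

*Proof.* Let $M$ learn $\mathcal L$, and order all finite sequences recursively in type $\omega$. Let $S_v$ be the finite set of sequences over $D_v$ of length at most $|v|$. Put $x$ into $U_v$ if some $\sigma\in S_v$ satisfies both of the following:

(a) $x\in W_{M(\sigma\tau)}$ for every $\tau\in S_v$;

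(b) for every $\rho\in S_v$ with $\rho<\sigma$, there is $\tau\in S_v$ with $x\in W_{M(\rho\tau)}$.

Let $\sigma^*$ be a locking sequence for $L\in\mathcal L$. For each $\rho\le\sigma^*$ over $L$, choose $\tau_\rho$ over $L$ with $W_{M(\rho\tau_\rho)}=L$. Take a prefix $u$ of the characteristic sequence of $L$ so long that $S_u$ contains $\sigma^*$ and all the $\tau_\rho$.

Suppose that $v$ extends $u$ and $D_v\subseteq L$. Every $x\in L$ enters $U_v$ through $\sigma^*$. Conversely, let $x$ enter through $\sigma$. If $\sigma\le\sigma^*$, then (a) with $\tau_\sigma$ gives $x\in L$. Otherwise (b) with $\rho=\sigma^*$ gives $x\in L$. □

**Theorem 7.** *A class is BC-learnable if and only if it has a frame.*

*Proof.* Suppose that a frame is given. On input $\sigma$, form the finite set $B=\{b\le|\sigma|:D_b\subseteq content(\sigma)\}$. Conjecture the union of the $V_b$ over all greatest elements $b$ of $B$; this union is uniformly r.e. On a text for $L\in\mathcal L$, the set $B$ eventually contains a top for $L$. From then on the conjecture is $L$.

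For the converse, take the sets $U_v$ of Lemma 6. We shall obtain $\preceq$ as reachability in an r.e. directed graph. The difficulty is to give a correct conjecture enough outgoing edges without putting it on a cycle with a wrong one.

*Step 1: essential strings.* Call a string $p$ *stable* if $U_v=U_p$ for every extension $v$ of $p$ with $D_v\subseteq U_p$. Call $v$ *essential* if it has no stable proper prefix $p$ with $D_v\subseteq U_p$. Stability is $\Pi_2$, so the set $A$ of essential strings is $\Sigma_2$.

Let $u$ be the shortest lock for some $L\in\mathcal L$. Then

$$u\in A,\ \text{ and no proper extension $v$ of $u$ with $D_v\subseteq L$ is in }A. \tag{1}$$

The second assertion holds because $u$ is stable and $U_u=L$. For the first, suppose that $p$ is a stable proper prefix of $u$ with $D_u\subseteq U_p$. Then $U_p=U_u=L$, so $p$ is a shorter lock, a contradiction.

We use a standard approximation to $A$ (see [13]). Write $A=\{v:\exists n\,[h(v,n)\notin K]\}$ with $h$ recursive, and let $k_0,k_1,\ldots$ be a one-one recursive enumeration of $K$. Put

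$$A_s=\{v:|v|\le s\ \wedge\ \exists n\le s\,[h(v,n)<k_s\ \wedge\ h(v,n)\notin\{k_0,\ldots,k_s\}]\}.$$

Each member of $A$ lies in almost all $A_s$. There are infinitely many $s$ with $k_t>k_s$ for all $t>s$, and for these $s$ we have $A_s\subseteq A$.

*Step 2: the graph.* The vertices are the pairs $a=(v,t)$ of a string and a number. Write $str(a)=v$, $D_a=D_v$ and $U_a=U_v$. The vertex is *present* at stage $s$ if $|v|\le s$ and $t\le s$. A present vertex is *alive* if $v\in A_r$ for all $r$ with $t\le r\le s$, and *dead* otherwise. A dead vertex stays dead.

If $str(b)$ properly extends $str(a)$, let $R_s(a,b)$ be the set of vertices reachable from $b$ using only edges added before stage $s$ and only vertices whose strings properly extend $str(a)$. This finite set includes $b$.

At stage $s$, consider all present vertices $a,b$ such that $a$ is alive and all members of $D_b$ have been enumerated into $U_a$ within $s$ steps. Add the edge $a\to b$ in each of these cases:

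- (E1) $str(b)$ is a prefix of $str(a)$, possibly equal to it, or $str(b)$ has the bit $0$ at the first position where the two strings disagree.
- (E2) $str(b)$ properly extends $str(a)$, and all vertices in $R_s(a,b)$ are dead at stage $s$.

Note that a dead vertex never receives a new outgoing edge. Let $b\preceq a$ if there is a path, possibly of length zero, from $a$ to $b$. Put

$$V_a=\bigcup_{b\approx a}U_b .$$

The effectiveness requirements and the first condition of Definition 5 are immediate.

*Step 3: a greatest element.* Fix $L\in\mathcal L$ with shortest lock $u$. By (1), there is a vertex $a=(u,t)$ which is never dead. Call a vertex $b$ *supported* if $D_b\subseteq L$; thus $a$ is supported. Every edge $c\to d$ satisfies $D_d\subseteq U_c$. Since $u$ is a lock, we obtain:

(∗) If $c$ is supported and $str(c)$ extends $u$, then $U_c=L$ and every successor of $c$ is supported.

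We claim that $a\to b$ for each supported $b$. At all large stages, both vertices are present, $a$ is alive, and $D_b$ has been enumerated into $U_a=L$.

Suppose first that $str(b)$ does not properly extend $u$. As $D_b\subseteq L$, this string cannot have a $1$ where $u$ has a $0$. So (E1) applies.

Suppose next that $str(b)$ properly extends $u$. By (∗), all vertices in $R_s(a,b)$ are supported. By (1), their strings are outside $A$. Take a large $s$ with $A_s\subseteq A$. Each vertex in $R_s(a,b)$ is present, being either $b$ or an endpoint of an earlier edge, and is therefore dead. So (E2) applies. This proves the claim.

*Step 4: correctness.* It remains to show that $U_b=L$ whenever $b\approx a$. Take a closed walk

$$a=c_0\to c_1\to\cdots\to c_n=a$$

through $b$, and let $p$ be the longest common prefix of its strings.

Some $c_i$ has string $p$. Otherwise every string on the walk extends $p0$ or $p1$, and both cases occur. Some edge would then lead from an extension of $p0$ to an extension of $p1$, which neither rule permits.

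Suppose that $p\ne u$, and let $i$ be largest with $str(c_i)=p$. Then $i<n$, and the strings of $c_{i+1},\ldots,c_n$ properly extend $p$. So the edge $c_i\to c_{i+1}$ was added by (E2), say at stage $s$. All vertices in $R_s(c_i,c_{i+1})$ were dead at stage $s$, so all their outgoing edges were added before that stage. By induction along the walk, this set contains $c_{i+1},\ldots,c_n$. But $c_n=a$ is never dead, a contradiction.

Hence $p=u$. Applying (∗) along the walk gives $U_{c_j}=L$ for every $j$. Therefore $V_a=L$. □

## 3 A Complete Symmetric Class

In this section we prove the main result, Theorem 9. Corollary 10 transfers it to other complete classes, and Proposition 11 shows that the assignments cannot be omitted.

Li and Stephan [14] place a copy of a complete class where a given classifier cannot detect it. The next lemma abstracts their idea, using $K$ in place of their fast-growing function.

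**Lemma 8.** *Let $C$ be a classifier for $\mathcal H$, and let $\sigma$ be a locking sequence for $C$ on $H\in\mathcal H$. Let $Y_0,Y_1,\ldots$ be uniformly r.e. sets with $Y_k\subseteq H$ for all $k\in K$. Then there is $k\notin K$ such that $C(H')=C(H)$ for every $H'\in\mathcal H$ with $content(\sigma)\subseteq H'\subseteq Y_k$.*

*Proof.* The set of $k$ such that $C(\sigma\tau)\ne C(H)$ for some $\tau$ over $Y_k$ is r.e. and disjoint from $K$. Since $K$ is not recursive, some $k$ lies in neither set. Each $H'$ as in the statement has a text beginning with $\sigma$, and on this text $C$ converges to $C(H)$. □

We need two standard facts from logic. Fix a constant and a unary function symbol, and use them to form numerals $\bar n$.

*Horn definitions* [18, 19]. Suppose that finitely many r.e. relations are given, with a relation symbol for each. Then there is a finite conjunction $\theta_0$ of universally closed definite Horn clauses such that, for each given relation $R$,

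$$\theta_0\models R(t_1,\ldots,t_n)\iff t_1,\ldots,t_n\text{ are the numerals of a tuple in }R.$$

The clauses may use auxiliary relation symbols. The usual statement concerns numerals only; other terms are excluded by guarding the arguments with a Horn-defined predicate for the numerals. The *term model* of $\theta_0$ has all terms as elements, evaluates each term to itself, and satisfies exactly the atoms implied by $\theta_0$. It satisfies $\theta_0$ because the clauses are definite Horn clauses.

*Combining models.* If two satisfiable formulas share no relation symbol, their conjunction is satisfiable. Indeed, take the Cartesian product of the domains of two interpretations satisfying them. Interpret functions and variables componentwise. Let the relation symbols of the first formula read the first components, and let all others read the second components. The projections are onto and there is no equality, so induction on subformulas shows that both formulas remain true.

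**Theorem 9.** *The class $\mathcal I$ is r.e. and BC-learnable. If a classifiable subclass of $\mathcal I$ contains $I_\varphi$ for some satisfiable $\varphi$, then every BC-learnable class embeds into that subclass. Consequently, $\mathcal I$ is BC-complete and symmetric for $\leqslant_{vs}$.*

*Proof.* Validity is r.e., so the sets $I_\varphi$ are uniformly r.e. Equivalent formulas give the same set. The learner conjectures $I_\psi$, where $\psi$ is the conjunction of the formulas seen so far. On a text for $I_\varphi$, this conjunction is equivalent to $\varphi$ as soon as $\varphi$ has appeared.

Now let $C$ be a classifier for $\mathcal I$, let $\varphi$ be satisfiable, and let $\sigma$ be a locking sequence for $C$ on $I_\varphi$. Let $\mathcal L$ be BC-learnable, with a frame given by Theorem 7. We embed $\mathcal L$ into $\{I\in\mathcal I:C(I)=C(I_\varphi)\}$.

*The formulas.* Choose a variable $z$ occurring neither in $\varphi$ nor in $\sigma$, and a binary function symbol $cons$. For $X\subseteq\mathbb N$, let $List(X)$ be the least set of terms which contains $z$ and contains $cons(\bar y,t)$ whenever $y\in X$ and $t\in List(X)$.

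Using relation symbols not in $\varphi$, take a Horn definition $\theta_0$ of the relations

$$Le(b,a):\ b\preceq a,\qquad In(y,a):\ y\in V_a,\qquad Halt(k):\ k\in K.$$

Let $P$ be a further new binary relation symbol. Let $\theta$ be the conjunction of $\theta_0$ with the universal closures of

$$P(a,x)\wedge Le(b,a)\to P(b,x), \tag{2}$$

$$P(a,x)\wedge In(y,a)\to P(a,cons(y,x)). \tag{3}$$

For numbers $k,a$, define

$$\chi_{k,a}=\big(\theta\to (Halt(\bar k)\vee P(\bar a,z))\big),\qquad \psi_{k,a}=\varphi\wedge\chi_{k,a}.$$

If $k\in K$, then $\chi_{k,a}$ is valid, so $\psi_{k,a}$ is equivalent to $\varphi$. For every $k$, clause (2) gives

$$b\preceq a\ \Longrightarrow\ \psi_{k,a}\models\psi_{k,b}. \tag{4}$$

*The preserving assignments.* Let $J$ be the set of assignments in $Inv(\varphi)$ whose left side is not $z$. We claim that, for $k\notin K$,

$$Inv(\psi_{k,a})=J\cup\{z:=t\ :\ t\in List(V_a)\}. \tag{5}$$

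First consider $x:=t$ with $x\ne z$. The only free variable of $\chi_{k,a}$ is $z$, so this assignment preserves $\psi_{k,a}$ iff $\varphi\wedge\chi_{k,a}\models\varphi[t/x]$. In any interpretation, making $Halt$ true everywhere makes $\chi_{k,a}$ true and affects neither $\varphi$ nor $\varphi[t/x]$. Hence the condition is equivalent to $\varphi\models\varphi[t/x]$.

Next consider $z:=t$, which leaves $\varphi$ unchanged. If $t\in List(V_a)$, repeated use of (3) gives $\theta\wedge P(\bar a,z)\models P(\bar a,t)$. So the assignment preserves $\psi_{k,a}$.

Finally let $t\notin List(V_a)$. In the term model of $\theta_0$, interpret $P$ as the set of pairs $(\bar b,r)$ such that

$$b\preceq a\quad\text{and}\quad\big(a\preceq b\ \Rightarrow\ r\in List(V_a)\big).$$

Clause (2) holds by transitivity of $\preceq$. Clause (3) holds because $b\approx a$ implies $V_b=V_a$. Thus $\theta$ and $P(\bar a,z)$ are true, while $Halt(\bar k)$ and $P(\bar a,t)$ are false. It follows that $\chi_{k,a}\wedge\neg\chi_{k,a}[t/z]$ is satisfiable. This formula shares no relation symbol with $\varphi$. Combining models, we get an interpretation in which $\psi_{k,a}$ is true and $\psi_{k,a}[t/z]$ is false. This proves (5).

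*The embedding.* Define enumeration operators, uniformly in $k$, by

$$G_k(X)=\bigcup_{D_b\subseteq X}Cn(\psi_{k,b})\ \cup\ J\ \cup\ \{z:=t\ :\ t\in List(X)\}.$$

If $k\in K$, then $G_k(\mathbb N)\subseteq I_\varphi$, since each $\psi_{k,b}$ is equivalent to $\varphi$ and every assignment to $z$ preserves $\varphi$.

Let $k\notin K$ and $L\in\mathcal L$, and let $a$ be a top for $L$. By (4), (5) and $V_a=L$, we have $G_k(L)=I_{\psi_{k,a}}$. Moreover,

$$L=\{y:(z:=cons(\bar y,z))\in G_k(L)\}.$$

So $G_k$ embeds $\mathcal L$ into $\mathcal I$. By the choice of $z$, we also have

$$content(\sigma)\subseteq Cn(\varphi)\cup J\subseteq G_k(L)\subseteq G_k(\mathbb N).$$

Lemma 8, applied with $Y_k=G_k(\mathbb N)$, now gives one $k\notin K$ such that $C(G_k(L))=C(I_\varphi)$ for all $L\in\mathcal L$. This $G_k$ is the required embedding.

*Completeness and symmetry.* A constant classifier shows that $\mathcal I$ is complete. Testing whether a fixed propositional letter appears in the text gives a splitting. All unsatisfiable formulas determine the same language, so each half of any splitting contains some $I_\varphi$ with $\varphi$ satisfiable. Each half is therefore complete, and so it is equivalent to $\mathcal I$. □

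**Corollary 10.** *Let $\leqslant_r$ be $\leqslant_{strong}$ or $\leqslant_{vs}$. Every class which is BC-complete for $\leqslant_r$ has an r.e. subclass which is BC-complete and symmetric for $\leqslant_r$.*

*Proof.* Reduce $\mathcal I$ to the given class by $\Gamma,\Theta$, and let $\mathcal H$ be the image of $\mathcal I$. Then $\mathcal H$ is complete. Applying $\Gamma$ to uniformly recursive texts for the $I_\varphi$ shows that $\mathcal H$ is r.e. The induced map from $\mathcal I$ to $\mathcal H$ is a bijection, since $\Theta$ recovers the original language.

Composing a classifier for $\mathcal H$ with $\Gamma$ gives a classifier for $\mathcal I$. By Theorem 9, a classifiable subclass of $\mathcal H$ is therefore complete, and in particular infinite, if it contains the image of some $I_\varphi$ with $\varphi$ satisfiable. This covers both halves of every splitting. To obtain a splitting, take two distinct such images and classify by a number belonging to exactly one of them. □

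**Proposition 11.** *The class of all sets $Cn(\varphi)$ is not BC-complete for $\leqslant_{vs}$.*

*Proof.* Suppose that $\Gamma,f$ reduce the learnable class $\{\mathbb N-\{n\}:n\in\mathbb N\}$ to it. Let $H_n$ be the image of $\mathbb N-\{n\}$, and write $H_0=Cn(\varphi)$. The operator $\Gamma$ outputs $\varphi$ after reading some finite sequence. Choose $n>0$ not in that sequence. Then $\varphi\in H_n$, so $H_0\subseteq H_n$.

As in [14, Theorem 6], take a recursive function $e$ with $W_{e(k)}=H_0$ for $k\notin K$ and $W_{e(k)}=H_n$ for $k\in K$. Then $k\notin K$ iff $n\in W_{f(e(k))}$, so the complement of $K$ is r.e., a contradiction. □

## 4 Weakly Complete Symmetric Classes

We now consider the task of learning one equivalence class from a listing which contains finitely many extra items. Theorem 13 gives a sufficient condition for weak completeness, and Theorem 14 gives one for symmetry. Corollary 15 lists examples from logic and algebra.

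**Definition 12.** Let $E$ be an r.e. equivalence relation on $\mathbb N$ all of whose classes $[a]_E$ are infinite. Put

$$\mathcal N_E=\{[a]_E\cup F: a\in\mathbb N,\ F\text{ finite}\}.$$

A recursive function $g$ *reduces* an equivalence relation $R$ to $E$ if $x\,R\,y\iff g(x)\,E\,g(y)$ for all $x,y$. The relation $E$ is *universal* if every r.e. equivalence relation reduces to it. We call $E$ *homogeneous* if, for all $a,b$, some reduction of $E$ to itself maps $a$ into $[b]_E$.

Since the classes of $E$ are infinite and uniformly r.e., the values of a reduction can be replaced, one after another, by larger equivalent values. We may therefore assume that a reduction to $E$ is one-one and has a recursive range which avoids any given finite set.

**Theorem 13.** *If $E$ is a universal r.e. equivalence relation with only infinite classes, then $\mathcal N_E$ is an r.e. class which is BC-complete for $\leqslant_{weak}$ but not for $\leqslant_{strong}$.*

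*Proof.* Clearly $\mathcal N_E$ is r.e. It is BC-learned by conjecturing the union of the data seen so far with the equivalence class of the largest datum.

Let $\mathcal L$ be BC-learnable, and fix a frame for it. Call a pair $(a,y)\in\mathbb N\times(\mathbb N\cup\{\#\})$ *good* if $y\in V_a\cup\{\#\}$. Let two pairs be $R$-equivalent if they are equal, or if both are good and their first components are $\approx$-equivalent. This is an r.e. equivalence relation. Take a one-one reduction $g$ of $R$ to $E$ with recursive range.

Define a recursive labelling by $\ell(g(b,y))=y$, and by $\ell(m)=\#$ for $m$ outside the range of $g$. Since $b\approx a$ implies $V_b=V_a$, we have

$$\ell\big([g(a,\#)]_E\big)=V_a\cup\{\#\}. \tag{6}$$

Let $T$ be a text for $L\in\mathcal L$, and let $a$ be a top for $L$. From $T$, enumerate $\{b:D_b\subseteq L\}$ as $b_0,b_1,\ldots$, allowing repetitions. Let $a_n$ be the first member of this set found to be above all of $b_0,\ldots,b_n$. The search ends because $a$ qualifies. There is $n_0$ such that $a_n\approx a$ for all $n\ge n_0$.

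Let $\Gamma(T)$ enumerate, with pauses while waiting, the set

$$X_T=\{m:\ell(m)\in content(T)\cup\{\#\}\ \wedge\ \exists n\ge m\,[m\,E\,g(a_n,\#)]\}.$$

By (6), this set contains $[g(a,\#)]_E$. Its other members are smaller than $n_0$. Hence $X_T\in\mathcal N_E$. By (6) and the definition of $X_T$, we also have $\ell(X_T)-\{\#\}=L$. A recursive $f$ with $W_{f(e)}=\ell(W_e)-\{\#\}$, applied termwise, completes the weak reduction.

For strong reducibility we use the chain argument of [14, Theorem 10]. A strong reduction is one-one on languages. It also preserves inclusion, because a sequence over a language extends to a text for any superset. The learnable class of all sets $\{n,n+1,\ldots\}$ is an infinite descending chain. In $\mathcal N_E$, however, every subset of $[a]_E\cup F$ contains $[a]_E$, so there is no such chain. □

**Theorem 14.** *Let $E$ be a homogeneous universal r.e. equivalence relation with only infinite classes. Then $\mathcal N_E$ embeds into each of its nonempty classifiable subclasses, and $\mathcal N_E$ is symmetric for $\leqslant_{vs}$.*

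*Proof.* Let $C$ be a classifier for $\mathcal N_E$, and let $\sigma$ be a locking sequence for $C$ on $H=[a]_E\cup F$. Let $R$ be the r.e. equivalence relation on $\{*\}\cup(\mathbb N\times\mathbb N)$ generated by

$$(k,x)\,R\,(k,y)\ \text{ if }x\,E\,y,\qquad (k,x)\,R\,*\ \text{ if }k\in K.$$

By universality and homogeneity, some $g$ reduces $R$ to $E$ with $g(*)\in[a]_E$. We may assume that $g$ is one-one and that its range $Z$ is recursive and disjoint from $content(\sigma)$. Write $g_k(x)=g(k,x)$, and define enumeration operators

$$G_k(X)=content(\sigma)\cup g_k(X)\cup\{m\notin Z:\exists x\in X\,[m\le x\ \wedge\ m\,E\,g_k(x)]\}.$$

If $k\in K$, all values of $g_k$ lie in $[a]_E$, so $G_k(\mathbb N)\subseteq H$.

Let $k\notin K$ and $X=[c]_E\cup F'$ with $F'$ finite. Then $[g_k(c)]_E\cap Z=g_k([c]_E)$. As $[c]_E$ is infinite, $G_k(X)$ also contains $[g_k(c)]_E-Z$. Each member of $F'$ contributes only finitely many numbers. Thus $G_k(X)$ is the union of $[g_k(c)]_E$ and a finite set. Furthermore, $g_k^{-1}(G_k(X))=X$. So $G_k$ embeds $\mathcal N_E$ into itself.

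By Lemma 8 with $Y_k=G_k(\mathbb N)$, some $k\notin K$ satisfies $C(G_k(X))=C(H)$ for all $X\in\mathcal N_E$. This proves the first assertion. Since $E$ has infinitely many classes, testing whether $0$ appears in the text gives a splitting. Hence $\mathcal N_E$ is symmetric. □

**Corollary 15.** *The class $\mathcal N_E$ is BC-complete for $\leqslant_{weak}$ and symmetric for $\leqslant_{vs}$ when $E$ is provable equivalence of sentences in Peano arithmetic. The same holds when $E$ is equality of words in a suitable finitely presented group.*

*Proof.* Provable equivalence is universal by Bernardi and Sorbi [3]. The map $\xi\mapsto(\xi\leftrightarrow(\alpha\leftrightarrow\beta))$ reduces it to itself and sends $\alpha$ into the class of $\beta$, so it is homogeneous.

By Miller [15] (see also [16]), there is a finitely presented group in which equality of words is a universal r.e. equivalence relation. Left multiplication shows that this relation is homogeneous. In both cases all classes are infinite, so Theorems 13 and 14 apply. □

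## 5 Conclusion

BC-learning has concrete complete problems, and these can be symmetric. For very strong reducibility, one such problem is to learn a formula from its consequences and its preserving assignments. For weak reducibility, it is enough to learn a provable-equivalence class with finite noise. Moreover, every class which is BC-complete for strong or very strong reducibility contains an r.e. subclass which is complete and symmetric for the same reducibility.

Two questions remain. Theorem 13 separates weak from strong BC-completeness, but we do not know whether strong and very strong BC-completeness coincide. We have also given only a sufficient condition for $\mathcal N_E$ to be weakly complete, and it would be interesting to characterize the relations $E$ with this property.

## References

1. Janis Bārzdiņš. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, Latvian State University, 1:82–88, 1974.
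2. David Belanger, Ziyuan Gao, Sanjay Jain, Wei Li and Frank Stephan. Learnability and positive equivalence relations. arXiv:2012.01466, 2020.
3. Claudio Bernardi and Andrea Sorbi. Classifying positive equivalence relations. *The Journal of Symbolic Logic*, 48:529–538, 1983.
4. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
5. Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Results on memory-limited U-shaped learning. *Information and Computation*, 205:1551–1573, 2007.
6. Vittorio Cipriani, Martin Ritter and Luca San Mauro. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694, 2026.
7. Vanja Doskoč and Timo Kötzing. Cautious limit learning. *Algorithmic Learning Theory*, PMLR 117, 2020.
8. Rusins Freivalds, Efim Kinber and Carl Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.
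9. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
10. Sanjay Jain, Efim Kinber and Rolf Wiehagen. Language learning from texts: degrees of intrinsic complexity and their characterizations. *Journal of Computer and System Sciences*, 63:305–354, 2001.
11. Sanjay Jain and Arun Sharma. The intrinsic complexity of language identification. *Journal of Computer and System Sciences*, 52:393–402, 1996.
12. Sanjay Jain and Frank Stephan. Mitotic classes in inductive inference. *SIAM Journal on Computing*, 38:1283–1299, 2008.
13. Alistair Lachlan and Richard Shore. The n-rea enumeration degrees are dense. *Archive for Mathematical Logic*, 31:277–285, 1992.
14. Hongyang Li and Frank Stephan. Splitting of learnable classes. *Grammatical Inference: Theoretical Results and Applications*, ICGI 2010, Springer, 2010.
15. Charles F. Miller III. *On Group-Theoretic Decision Problems and Their Classification*. Princeton University Press, 1971.
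16. André Nies and Andrea Sorbi. Calibrating word problems of groups via the complexity of equivalence relations. *Mathematical Structures in Computer Science*, 28:457–471, 2018.
17. Daniel N. Osherson and Scott Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.
18. Raymond Smullyan. *Theory of Formal Systems*. Princeton University Press, 1961.
19. Sten-Åke Tärnlund. Horn clause computability. *BIT*, 17:215–226, 1977.
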